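\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\TC}{\mathrm{TC}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Cert}{\mathrm{Cert}}

\title{A Distribution-Free Theory of Certifiable Total Correlation\\ for Arbitrary Multi-View Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multimodal representation learning often relies on lower bounds for the total correlation of $k$ views. McAllester and Stratos showed that a distribution-free, high-confidence lower bound on information is at most logarithmic in the sample size $n$. Their ceiling does not say how much of the dependence of a given source can be certified. We study this question for arbitrary sources. We bound the certifiable amount from both sides by explicit minima over partitions of the views. The bounds differ by a factor of at most $2-2/k$, and no bounds based on information densities can improve this factor. The reason is that, from three views on, the answer depends on the dimension $D$ of the views: a random $k$-way interaction carrying $T$ nats can be certified up to $\min\{T,\max\{k\ln n,\,2(k-1)\ln n-\ln D\}\}$, to leading order. Our upper bound is attained by random sources of moderate dimension with any pattern of interactions. For three views, we find the exact range of possible values for every information profile. When $n^{1-o(1)}$ observations may be corrupted, the two bounds meet and give one formula for every source and every $k$.
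\end{abstract}

\section{Introduction}

Many representation learning methods maximize a lower bound on the information shared by several views of an object. With two views, the target is mutual information, and the usual bounds compare true pairs with mismatched ones through a score function called a critic \citep{mine,cpc,poole}. With more views, the natural target is the total correlation \citep{watanabe}, which also captures interactions that no pair of views reveals \citep{hwang,bai,symile}. Such bounds face a statistical obstacle. \citet{ms} proved that a lower bound on mutual information which holds with probability $0.99$ for all distributions is, with probability $0.96$, at most $2\ln n+5$ on $n\ge50$ observations. For $k$ views, their birthday argument gives a ceiling of $2(k-1)\ln n+O(1)$.

This ceiling is the same for all sources and comes with no matching procedure. In this paper, we ask how much of the total correlation of a \emph{given} source can be certified, with no assumption on its structure. Our focus is on $k\ge3$, where the problem does not reduce to the two-view case. For instance, if every proper subset of the views is independent, a chain-rule decomposition has a single nonzero term, and so cannot certify more than $2\ln n+O(1)$. We will see that the true limit for such a source can lie anywhere between $k\ln n$ and $2(k-1)\ln n$. Our contributions are the following.

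\textbf{Bounds for every source.}
We place the certifiable total correlation between two explicit quantities. Each is a minimum over partitions of the views, in which the information between blocks counts in full and the information inside a block is replaced by a price. The price of a block of $b\ge2$ views is $b\ln n$ in the lower bound and $2(b-1)\ln n$ in the upper bound. The lower bound is achieved by a procedure based on $U$-statistics.

\textbf{An exact formula under contamination.}
Both bounds extend to samples with $r$ corrupted observations. For $r=n^{1-o(1)}$, both prices become $(b-1)\ln n$. This solves the problem to leading order for all sources and all $k$.

\textbf{Sharpness and the role of dimension.}
On clean data, the gap between the two prices is real. Sources with identical information densities realize every value between them, as the dimension of the views varies. Random sources of moderate dimension attain the upper bound for every pattern of interactions. For three views, we determine exactly which values are compatible with each information profile.

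Section~\ref{sec:background} sets up the problem and relates it to earlier work. Section~\ref{sec:general} gives the bounds for arbitrary sources, and Section~\ref{sec:sharp} shows that they are sharp. Section~\ref{sec:examples} works out some examples. Complete proofs are in the supplementary material.

\section{Background and Preliminaries}\label{sec:background}

We fix the number of views $k\ge2$ and a level $\delta\in(0,1/4]$. We write $[k]=\{1,\dots,k\}$ and $\ell=\ln n$. The letter $C$ denotes constants that depend only on $k$, $\delta$ and the fixed exponents of Section~\ref{sec:sharp}. All statements are for $n$ larger than such a constant.

\subsection{Probabilistic Framework for Certification}

A source is a distribution $Q$ on a product $\X_1\times\dots\times\X_k$ of standard Borel spaces. Its marginal on $B\subset[k]$ is $Q_B$, and its total correlation is $\TC(Q)=\KL(Q\,\|\,Q_1\otimes\dots\otimes Q_k)$.

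\paragraph{Information densities.}
A \emph{family} $\pi$ is a collection of disjoint nonempty subsets of $[k]$, called blocks. It is a \emph{partition} if its union $\cup\pi$ is $[k]$. The partition into singletons is $\pi_0$, and we abbreviate families as $1|2$ or $12|3$. Set
\[
Q^\pi=\bigotimes_{B\in\pi}Q_B,\qquad
\iota_\pi=\iota^Q_\pi=\ln\frac{dQ_{\cup\pi}}{dQ^\pi},\qquad I_\pi(Q)=\E_Q\,\iota_\pi ,
\]
with $\iota_\pi=+\infty$ on the singular part. Thus $\TC=I_{\pi_0}$, and $\iota_\pi=0$ if $\pi$ has one block. We use three standard facts.
\begin{itemize}
\item[(F1)] $Q\{\iota_\pi<-y\}\le e^{-y}$, so the negative part of $\iota_\pi$ has mean at most $1$.
\item[(F2)] If $\TC(Q)<\infty$ and $\pi'$ is obtained from $\pi$ by merging the blocks of $A\subset\pi$, then almost surely $\iota_\pi=\iota_{\pi'}+\iota_A$, with all terms finite.
\item[(F3)] For a partition $\pi$, $I_\pi(Q)$ is the minimum of $\KL(Q\,\|\,\mu)$ over the distributions $\mu$ that make the blocks independent.
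\end{itemize}

\paragraph{Certificates.}
An \emph{$r$-corrupted sample} of $P$ is a random sequence $Z_1,\dots,Z_n$ that differs in at most $r$ positions from an i.i.d.\ sample of $P$. The changes may depend on the whole sample, and $r=0$ is the case of clean data. A \emph{certificate} is a statistic $\widehat T(Z_1,\dots,Z_n)$ such that
\[
\p\{\widehat T>\TC(P)\}\le\delta\quad\text{for every source $P$ and every $r$-corrupted sample of $P$.}
\]
The \emph{certifiable total correlation} $\Cert_{n,r}(Q)$ is the supremum of the numbers $c$ for which some certificate satisfies $\p\{\widehat T\ge c\}\ge1-\delta$ on every $r$-corrupted sample of $Q$. We write $\Cert_n=\Cert_{n,0}$. Since $\delta<1/2$, we have $0\le\Cert_{n,r}(Q)\le\TC(Q)$.

\begin{remark}{\sc (On the choice of critic)}
The certificate may be designed with $Q$ in mind, but must be valid for every $P$. Hence $\Cert_{n,r}(Q)$ is what can be established with ideal critics, and an upper bound on it applies to every architecture and training method. We do not study the cost of learning the critics.
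\end{remark}

\subsection{Connections to Existing Approaches}

The closest work is that of \citet{ms}, who hide a source behind a distribution with $O(n^2)$ atoms. Our converse applies their device block by block, without increasing the information between blocks. On the constructive side, \citet{song} give a two-view contrastive bound that holds in expectation, and ask whether the theoretical limit can be reached. For total correlation, \citet{bai} combine mutual information estimators by the chain rule, and \citet{symile} give a contrastive bound that holds in expectation. We know of no published result that determines the high-confidence limit for three or more views.

Our certificate checks the mean of a critic on mismatched tuples by a generalized $U$-statistic \citep{hoeffding48}. \citet{vogel} use such statistics to enforce a false positive constraint in similarity learning. Like them and \citet{clv}, we exploit the small variance of the projections of the kernel. They derive it from a noise assumption, which is not available here. Without one, rare points that match many others prevent a calibrated threshold from guaranteeing a false positive rate far below $1/n$ \citep{khazem}. We therefore never bound the true mean of a critic. We find a smaller kernel whose projections are automatically small.

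Minima over partitions with a linear price are known as Dilworth truncations. They appear in secret key agreement \citep{cn} and in information-based clustering \citep{chan}.

\section{Statistical Guarantees for Arbitrary Sources}\label{sec:general}

Let $0\le r\le n/\ell^2$ and $m=n^2/(r+1)$, so that $m\ge n$. For a partition $\pi$, define the prices
\[
c_-(\pi)=\sum_{B\in\pi:\,|B|\ge2}\big[(|B|-2)\ell+\ln m\big],\qquad
c_+(\pi)=\sum_{B\in\pi}(|B|-1)\ln m ,
\]
and set
\begin{equation}\label{eq:phi}
\Phi_\pm(Q)=\E_Q\Big[\min_{\pi\text{ partition}}\big\{\iota_\pi(X)+c_\pm(\pi)\big\}\Big].
\end{equation}

We first construct the certificate. For each family $\pi$ with at least two blocks, fix a measurable critic $g_\pi$, which is a function of the views in $\cup\pi$ with values in $[1,n^{2k}]$. Put $g_\pi=1$ when $\pi$ has one block. The critics may be trained on independent data.

Take $k$ disjoint groups of $n'=\lfloor n/k\rfloor$ observations. A \emph{recombination of type $\pi$} picks, for each $B\in\pi$, one observation from group number $\min B$, and keeps its views in $B$. On clean data from $Q$, it has law $Q^\pi$. Let $U_\pi$ be the average of $g_\pi$ over all $(n')^{|\pi|}$ recombinations. Let $U^{(r)}_\pi$ be the smallest value obtained from $U_\pi$ by choosing $r$ observations and setting to zero all terms that involve them. Define
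\begin{equation}\label{eq:cert}
s(x)=\min_{\pi\text{ partition}}\{\ln g_\pi(x)+c_-(\pi)\},\qquad
\widehat T=\frac1n\sum_{i=1}^ns(Z_i)-(3k+1)\ln\ell ,
\end{equation}
except that $\widehat T=0$ if $U^{(r)}_\pi>\ell$ for some family $\pi$.

To see why this is valid, suppose that the data come from some $P$ with $\TC(P)<\infty$. Put $u=3\ln\ell$. Call a family $\pi$ \emph{light} at $x$ if
\begin{equation}\label{eq:light}
\iota^P_A(x)\le(|A|-2)\ell+\ln m-u\qquad\text{for all $A\subset\pi$ with $|A|\ge2$.}
\end{equation}
The next lemma says that a critic cannot overstate the information of a light family without being detected.

\begin{lemma}\label{lem:detect}
Let $|\pi|\ge2$ and $E_\pi=\{x:\ \pi\text{ is light at }x,\ \iota^P_\pi(x)\le\ln g_\pi(x)-u\}$. If $P(E_\pi)\ge1/\ell$, then on any $r$-corrupted sample of $P$ we have $U_\pi^{(r)}>\ell$ with probability at least $1-C/\ell$.
\end{lemma}

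If a partition is not light, some of its blocks share enough information to pay the price of merging them. Repeated merging ends at a light partition, to which the lemma applies. This leads to the following guarantee.

\begin{theorem}\label{thm:cert}
For any critics, $\widehat T$ is a certificate. If $\E_{Q^\pi}g_\pi\le2$ for all families $\pi$, then on any $r$-corrupted sample of $Q$, with probability at least $1-\delta$,
\[
\widehat T\ge\E_Q\,s(X)-(3k+2)\ln\ell .
\]
For $k=3$ and $r=0$, both claims remain true when $s$ is replaced by
\[
s^*=\max\big\{s,\ \min(\ln g_{1|2},2\ell)+\min(\ln g_{12|3},2\ell)\big\}.
\]
\end{theorem}

Using the clipped density ratios as critics gives the first half of our main result. The second half holds for all certificates, whether or not they use critics.

\begin{theorem}\label{thm:main}
For every source $Q$ and every $0\le r\le n/\ell^2$,
\[
\Phi_-(Q)-C\ln\ln n\ \le\ \Cert_{n,r}(Q)\ \le\ \Phi_+(Q)+C .
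\]
\end{theorem}

For $r\ge1$, both prices equal $(k-|\pi|)\ell+O(\ln(n/r))$, and $\ln(n/r)\ge2\ln\ell$. This gives an exact formula for contaminated data.

\begin{corollary}\label{cor:robust}
For every source $Q$ and every $1\le r\le n/\ell^2$,
\[
\Big|\,\Cert_{n,r}(Q)-\E_Q\min_{\pi\text{ partition}}\big\{\iota_\pi(X)+(k-|\pi|)\ln n\big\}\Big|\le C\ln(n/r).
\]
The error is $o(\ln n)$ when $r=n^{1-o(1)}$.
\end{corollary}

\begin{remark}{\sc (On the gap for clean data)}
For $r=0$ we have $c_+\le(2-2/k)c_-$, so (F1) gives $\Phi_+\le(2-2/k)\Phi_-+C$. The two prices agree on blocks of size two. The gap therefore appears only with three or more views.
\end{remark}

\section{Sharpness and the Role of Dimension}\label{sec:sharp}

We now take $r=0$ and show that the gap cannot be closed. We use sources whose information densities can be prescribed independently of their other features.

Fix an integer $N\ge n^2$. For each $e\subset[k]$ with $|e|\ge2$, fix an integer $q_e\ge1$ and a table $f_e:[N]^e\to\Z_{q_e}$. View $j$ consists of a key $W_j\in[N]$ and of symbols $Y_{j,e}\in\Z_{q_e}$ for $e\ni j$. The source $Q_f$ is uniform on the solutions of
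\begin{equation}\label{eq:source}
\sum_{j\in e}Y_{j,e}=f_e\big((W_j)_{j\in e}\big)\qquad\text{for all }e.
\end{equation}
Its marginal on $B$ is uniform on the solutions of the equations with $e\subset B$. Hence $\iota_\pi$ is the constant $\sum_e\ln q_e$, where the sum is over the sets $e\subset\cup\pi$ that meet at least two blocks. It depends on neither $N$ nor $f$. A \emph{random source} is obtained by drawing all table entries independently and uniformly. The tables are then fixed and known to the certificate.

\begin{theorem}\label{thm:generic}
For any integers $q_e\ge1$ and $N\ge n^2$, with probability $1-o(1)$ over the tables,
\[
\Cert_n(Q_f)\ge\Phi_+(Q_f)-C\ln\ln\Big(N\prod_eq_e\Big).
\]
\end{theorem}

So $\Phi_+$ is exact to leading order for random sources whose views have $n^{o(1)}$ bits, whatever the pattern of interactions. In higher dimension this fails. The next theorem describes the whole transition for a single $k$-way interaction, with $D=\ln N$ measuring the dimension.

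\begin{theorem}\label{thm:dim}
Fix $t>0$. Let $q_{[k]}=\lceil n^t\rceil$ and $q_e=1$ for all other $e$. For any $N\ge n^2$, with probability $1-o(1)$ over the table,
\[
\Cert_n(Q_f)=\min\Big\{t\ln n,\ \max\big\{k\ln n,\ 2(k-1)\ln n-\ln D\big\}\Big\}+O(\ln\ln n).
\]
\end{theorem}

A table with $D$-dimensional keys can conceal a distribution in which each key belongs to about $D$ tuples. This lowers the total correlation of the birthday construction by $\ln D$. Below $k\ln n$, recombinations of the sample expose the concealed distribution.

\begin{remark}{\sc (No formula in terms of information densities)}
For $t\ge2(k-1)$, all sources in Theorem~\ref{thm:dim} have the same information densities, with $\Phi_-=k\ell$ and $\Phi_+=2(k-1)\ell$. As $N$ varies, $\Cert_n/\ell$ approaches every value in $[k,2k-2]$. Thus, for $k\ge3$, no functional of the joint law of the $\iota_\pi$ determines $\Cert_n$ to leading order, and the factor $2-2/k$ is optimal among such bounds.
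\end{remark}

For three views, we can say exactly what the information densities determine. A sequence of sources $Q^{(n)}$ with finite total correlation has \emph{profile} $(a,b,c,t)\in[0,\infty)^4$ if
\[
(\iota_{1|2},\ \iota_{1|3},\ \iota_{2|3},\ \iota_{1|2|3})/\ln n\ \longrightarrow\ (a,b,c,t)\quad\text{in probability.}
\]
We order the views so that $a\ge b\ge c$. Conditional information densities also satisfy (F1), which forces $t\ge a+b$.

\begin{theorem}\label{thm:three}
Let $a\ge b\ge c\ge0$ and $t\ge a+b$. The set of limit points of $\Cert_n(Q^{(n)})/\ln n$, over all sequences with profile $(a,b,c,t)$, is exactly
\[
\begin{cases}
\big\{\min(t-a+2,\,4)\big\}&\text{if }a\ge2,\\[2pt]
\big[\min\{t,\max(3,\,2+a)\},\ \min(t,4)\big]&\text{if }a<2.
\end{cases}
\]
\end{theorem}

\section{Illustrative Examples}\label{sec:examples}

\subsection{Gaussian Views}

Let each view have $d\sim\kappa\ln n$ coordinates. Across views, each coordinate is a standard Gaussian vector with all correlations equal to $\rho\in(0,1)$, and different coordinates are independent. By the law of large numbers, the information density of $j$ views is $(\kappa\tau_j+o_P(1))\ln n$, where
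\[
\tau_j=-\tfrac12\ln\big[(1-\rho)^{j-1}(1+(j-1)\rho)\big].
\]
Since $\tau_j$ is convex in $j$ and $\tau_1=0$, the best partition is either $\pi_0$ or the single block. In the regime $r=n^{1-o(1)}$ of Corollary~\ref{cor:robust}, the limit is therefore $\min\{\kappa\tau_k,k-1\}\ln n$.

For clean data with $k=3$ and $\rho=1/2$, we have $a=\frac\kappa2\ln\frac43$ and $t=\frac\kappa2\ln2$. By Theorem~\ref{thm:three}, the whole total correlation is certifiable to leading order when $\kappa\le2/\ln\sqrt{3/2}\approx9.87$. The limit is $4\ln n$ when $\kappa\ge2/\ln\sqrt{4/3}\approx13.9$. Between these values, the theorem gives only an interval for this particular source.

\subsection{Higher-Order Interactions}

Consider a random three-way interaction carrying $T$ nats. By Theorem~\ref{thm:dim}, certifying $(1-o(1))T$ takes $e^{T/4+o(T)}$ observations when $\ln D=o(T)$, and $e^{T/3+o(T)}$ observations when $D\ge e^{T/3}$.

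Next take four views with $q_{12}=q_{34}=n^5$, $q_{1234}=n$, all other $q_e=1$, and $N=n^2$. The total correlation is $11\ln n$ and the birthday ceiling is $6\ln n$. For random tables, Theorems~\ref{thm:main} and~\ref{thm:generic} give the limit $5\ln n$, attained at the partition $12|34$.

\section{Conclusion}

We have shown that the certifiable dependence of an arbitrary multi-view source is governed by a minimum over partitions. The resulting formula is exact for all sources under contamination. On clean data, it is exact for random sources of moderate dimension, and holds in general up to a factor that information densities cannot improve. For three views, we obtained the exact range of values for every profile. Two finer questions remain open on clean data: the lower end of this range for general profiles with $k\ge4$, and the position of specific sources, such as Gaussians, inside it.

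\appendix
\section*{SUPPLEMENTARY MATERIAL}

\section{Technical Proofs}

\subsection{Proof of Lemma~\ref{lem:detect}}

Let $h=e^{\iota^P_\pi}\mathbf 1_{E_\pi}$, a function of the views in $\cup\pi$. Then $g_\pi\ge\ell^3h$, and
\[
\theta:=\E_{P^\pi}h=P(E_\pi)\ge1/\ell .
\]
For nonempty $A\subset\pi$, let $h_A$ be the integral of $h$ over the blocks outside $A$, with respect to their marginals. The same integral of $e^{\iota^P_\pi}$ is $e^{\iota^P_A}$, so $h_A\le e^{\iota^P_A}$ almost everywhere. If $|A|\ge2$, then $h_A$ also vanishes wherever \eqref{eq:light} fails for $A$. Hence
\[
\|h_A\|_\infty\le1\quad(|A|=1),\qquad \|h_A\|_\infty\le\frac{n^{|A|}}{\ell^3(r+1)}\quad(|A|\ge2).
\]

Let $U$ be the average of $h$ over the recombinations of the clean sample, so that $\E U=\theta$. We bound its second moment as for small subgraph counts \citep{bollobas}. If two recombinations use the same observation exactly on the blocks of $A$, the product of their $h$-values has mean $\E h_A^2\le\theta\|h_A\|_\infty$. Such pairs form a fraction at most $(n')^{-|A|}$ of all pairs. The overlapping pairs thus contribute to $\E U^2$ at most
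\[
\Gamma:=\theta\sum_{A\ne\emptyset}\frac{\|h_A\|_\infty}{(n')^{|A|}}
\le C\theta\Big(\frac1n+\frac1{\ell^3(r+1)}\Big)\le\frac{C\theta^2}{\ell(r+1)},
\]
where we used $r+1\le2n/\ell^2$ and $\theta\ge1/\ell$. The other pairs are independent, so $\mathrm{Var}(U)\le\Gamma$.

Let $d_i$ be the contribution to $U$ of the terms that involve observation $i$. Then $\E\sum_id_i^2\le k\Gamma$. By Cauchy--Schwarz, deleting any $2r$ observations lowers $U$ by at most $(2r\sum_id_i^2)^{1/2}$, a variable with second moment at most $C\theta^2/\ell$. By Chebyshev's and Markov's inequalities, with probability at least $1-C/\ell$, the statistic stays above $\theta/2$ after any such deletion. Deleting the corrupted observations together with those chosen in the definition of $U^{(r)}_\pi$ gives $U_\pi^{(r)}\ge\ell^3\theta/2>\ell$. \qed

\subsection{Proof of Theorem~\ref{thm:cert}}

The scores $s$ and $s^*$ take values in $[0,2k\ell]$, so corruption changes their empirical means by at most $2k/\ell$. By Chebyshev's inequality, each empirical mean is within $1$ of its expectation with probability $1-o(1)$, uniformly over sources.

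\emph{Validity.} We may assume $\TC(P)<\infty$. If $P(E_\pi)\ge1/\ell$ for some $\pi$, then $\widehat T=0$ with probability $1-o(1)$ by Lemma~\ref{lem:detect}. Otherwise the set $E=\bigcup_\pi E_\pi$ has mass at most $C/\ell$.

Fix $x\notin E$ at which (F2) holds. Start from $\pi_0$. While the current partition is not light at $x$, merge a subfamily $A$ that violates \eqref{eq:light}. This stops at a light partition $\pi$, possibly the single block. Each merged subfamily satisfies
\[
\iota^P_A(x)>(|A|-1)\ell+\ln(m/n)-u .
\]
A final block $B$ with $|B|\ge2$ is formed by at least one merge, and the numbers $|A|-1$ of its merges add up to $|B|-1$. There are at most $k-1$ merges, and $m\ge n$. So the merged densities add up to at least $c_-(\pi)-(k-1)u$. Since $x\notin E$, we also have $\iota^P_\pi(x)\ge\ln g_\pi(x)-u$. By (F2),
\begin{equation}\label{eq:pointwise}
\iota^P_{\pi_0}(x)\ge s(x)-ku .
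\end{equation}
On $E$ we use (F1) and $s\le2k\ell$. This gives $\TC(P)\ge\E_Ps-3k\ln\ell-C$. Hence $\widehat T\le\TC(P)$ with probability $1-o(1)$.

Now let $k=3$ and $r=0$. For $x\notin E$, a two-block family $\pi$ satisfies $\iota^P_\pi(x)\ge\min(\ln g_\pi(x),2\ell)-u$, whether or not it is light. Adding this for $1|2$ and $12|3$ shows that \eqref{eq:pointwise} holds for $s^*$, and the same conclusion follows.

\emph{Power.} Deleting the corrupted observations shows that $U_\pi^{(r)}$ is at most the value of $U_\pi$ on the clean sample. That value has mean at most $2$. By Markov's inequality, all tests are passed with probability at least $1-C/\ell$, and the claim follows. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

For the lower bound, let $g_\pi$ be $e^{\iota_\pi}$ clipped to $[1,n^{2k}]$. Then $\E_{Q^\pi}g_\pi\le2$. Also $s\ge\min_\pi\{\iota_\pi+c_-(\pi)\}$, because this minimum is at most $k\ell$ and so lies below the clipping level. Theorem~\ref{thm:cert} gives the claim.

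The upper bound rests on the next lemma. For two laws of sequences, let $d_H$ be the smallest expected number of differing positions over all couplings.

\begin{lemma}\label{lem:thin}
Let $\pi$ be a partition, $R$ a source with $I_\pi(R)<\infty$, and $M\ge1$ an integer. There is a random source $R'$ with $\E R'=R$ such that:
\begin{itemize}
\item[(i)] almost surely, $I_\pi(R')\le I_\pi(R)$, and each $R'_B$ with $B\in\pi$ is supported on at most $2M$ points;
\item[(ii)] $d_H(R^{\otimes p},\E[R'^{\otimes p}])\le kp^2/(2M)$ for all $p\ge1$.
\end{itemize}
\end{lemma}

\begin{proof}
First treat one block $B$. The function
\[
\xi(y)=\KL\Big(R(\,\cdot\mid X_B=y)\,\Big\|\bigotimes_{B'\in\pi\setminus\{B\}}R_{B'}\Big)-I_\pi(R)
\]
has mean zero under $R_B$. As in the Skorokhod embedding, $R_B$ is a mixture of laws with at most two atoms, under each of which $\xi$ has mean zero. Explicitly, use Dirac masses on $\{\xi=0\}$. Give the pairs $(y,y')$ with $\xi(y)>0>\xi(y')$ the density $(\xi(y)-\xi(y'))/\E\xi_+$ with respect to $R_B\otimes R_B$, and put weights proportional to $-\xi(y')$ on $y$ and to $\xi(y)$ on $y'$.

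Draw $M$ independent components from this mixture, and let $\nu$ be their average. Let $R'$ have marginal $\nu$ on $B$ and the same conditional law as $R$ given $X_B$. Then $\E R'=R$. By (F3),
\[
I_\pi(R')\le\KL\Big(R'\,\Big\|\,\nu\otimes\bigotimes_{B'\ne B}R_{B'}\Big)=I_\pi(R)+\int\xi\,d\nu=I_\pi(R).
\]
Each draw from $R'$ uses one of the $M$ components. Replacing every draw that reuses a component by a fresh draw from $R$ yields an i.i.d.\ sample of $R$. Among $p$ draws, the expected number replaced is at most $p^2/(2M)$.

Apply this step to each block in turn, conditionally on the previous steps.\footnote{On standard Borel spaces, conditional laws can be chosen to depend measurably on the underlying distribution.} Each step preserves the conditional mean of the source, so earlier finite supports are kept almost surely. Convexity and the triangle inequality for $d_H$ give (ii).
\end{proof}

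Let $\Pi(x)$ be the minimizing partition in the definition of $\Phi_+$, with ties broken in a fixed order. For each $\pi$ with $w_\pi=Q\{\Pi=\pi\}>0$, let $R^{(\pi)}=Q(\cdot\mid\Pi=\pi)$. On $\{\Pi=\pi\}$ we have $\iota_\pi\le(k-1)\ln m$. So (F3) gives
\[
I_\pi(R^{(\pi)})\le\KL(R^{(\pi)}\,\|\,Q^\pi)=\E_Q[\iota_\pi\mid\Pi=\pi]+\ln(1/w_\pi)<\infty .
\]
Apply Lemma~\ref{lem:thin} independently to each $R^{(\pi)}$, with $M=\lceil2km\rceil$, and call the result $P^{(\pi)}$. A law with at most $2M$ atoms on a block $B$ has total correlation at most $(|B|-1)\ln(2M)$. Therefore
\[
\TC(P^{(\pi)})=I_\pi(P^{(\pi)})+\sum_{B\in\pi}\TC(P^{(\pi)}_B)\le I_\pi(R^{(\pi)})+c_+(\pi)+C .
\]
Let $P=\sum_\pi w_\pi P^{(\pi)}$. Appending the mixture label to every view cannot decrease total correlation. Writing $H$ for entropy, we get, almost surely,
\[
\TC(P)\le(k-1)H(w)+\sum_\pi w_\pi\TC(P^{(\pi)})\le\Phi_+(Q)+C .
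\]

Conditioning on the mixture labels and using (ii) gives $d_H(Q^{\otimes n},\E P^{\otimes n})\le(r+1)/4$. So a sample of $P$ can be coupled with a sample of $Q$ that differs from it in more than $r$ positions with probability at most $1/4$. Corrupt the first sample into the second whenever this is allowed. Any certificate is valid conditionally on $P$. Hence, on a clean sample of $Q$, it exceeds $\Phi_+(Q)+C$ with probability at most $\delta+1/4<1-\delta$. \qed

\subsection{Proof of Theorem~\ref{thm:generic}}

We first reduce certification to a property of the support.

\begin{lemma}\label{lem:support}
Let $Q$ be a source on finite alphabets with support $\Sigma$. Consider at most $2k$ statistics $\psi$, each uniform under $Q$ on at least $K_\psi$ values, where $1\le K_\psi\le n^2$. Call $R$ \emph{admissible} if it is supported on $\Sigma$ and gives probability at most $2\ell^3/K_\psi$ to each value of each $\psi$. If $c\le2k\ell$ and $\TC(R)\ge c$ for all admissible $R$, then $\Cert_n(Q)\ge c-C$.
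\end{lemma}

\begin{proof}
Assume $c\ge0$. For each $\psi$, apply the test $U_{1|2}\le\ell$ to the two-view data $(\psi(Z_i),\psi(Z_i))$, with the critic equal to $K_\psi$ on the diagonal and $1$ elsewhere. Output $c-C$ if these tests are passed and all observations lie in $\Sigma$. Otherwise output $0$. Under $Q$, each critic has mean at most $2$ on independent pairs, so the first case has probability $1-o(1)$.

Suppose that the first case has probability greater than $\delta$ under $P$. Then $P(\Sigma)\ge1-1/\ell$. For the statistic $\psi$, the set $E_{1|2}$ of Lemma~\ref{lem:detect} consists of the values of probability at least $\ell^3/K_\psi$, so it has mass less than $1/\ell$. Remove these sets from $\Sigma$ to get a set $G$ of mass $w\ge1-C/\ell$. Then $R=P(\cdot\mid G)$ is admissible. By (F1) and (F3),
\[
\TC(P)\ge\E_P[\iota^P_{\pi_0}\mathbf 1_G]-1\ge w\big(\TC(R)+\ln w\big)-1\ge c-C .\qedhere
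\]
\end{proof}

In this proof, write $D=\ln(N\prod_eq_e)\ge2\ell$ and $p_\pi=e^{-I_\pi(Q_f)}$. Apply Lemma~\ref{lem:support} to the keys $W_j$, with $K_\psi=n^2$. We must show that, for most tables, every admissible $R$ satisfies
\begin{equation}\label{eq:goal}
\TC(R)\ge2k\ell-\max_\pi\ln(n^{2|\pi|}p_\pi)-C\ln D=\Phi_+(Q_f)-C\ln D .
\end{equation}

\emph{Step 1: equalizing the views.} Apply Lemma~\ref{lem:thin} with $\pi_0$ and $M=n^2$, and use (ii) with $p=2$. Some realization $R'$ has the following properties. It is supported on solutions of \eqref{eq:source}, and $\TC(R')\le\TC(R)$. Each view takes at most $2n^2$ values. Each key has collision probability at most $C\ell^3/n^2$. In particular,
\begin{equation}\label{eq:marg}
H(R'_j)\ge2\ell-C\ln\ell .
\end{equation}
Call a value of $W_j$ \emph{regular} if it has probability at most $\ell^4/n^2$ and is the key of at most $\ell^5$ points in the support of $R'_j$. The first condition fails on mass at most $C/\ell$. The second fails for at most $2n^2/\ell^5$ values, hence on a further mass of at most $2/\ell$. Let $S_j$ be the set of support points of $R'_j$ with a regular key. Then $R'(\prod_jS_j)\ge1-C/\ell$.

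\emph{Step 2: finding a partition.} For $\lambda=0,\dots,k$, let $\theta_\lambda=n^{-2}D^{-3\lambda}$. Let $G_\lambda$ be the graph joining two key values from different views when their joint probability under $R'$ is at least $\theta_\lambda$. It has at most $k^2/\theta_\lambda$ edges, and regular values have degree at most $k\ell^4D^{3k}$. Let $\Pi_\lambda(x)$ be the partition of $[k]$ into the components of the subgraph of $G_\lambda$ induced by the keys of $x$. These partitions become coarser as $\lambda$ grows. So each $x$ satisfies $\Pi_\lambda(x)=\Pi_{\lambda+1}(x)$ for some $\lambda<k$.

Fix $\lambda<k$ and a partition $\pi$. Let $\A$ be the set of tuples in $\prod_jS_j$, whether or not they are solutions, in which the keys of each block of $\pi$ induce a connected subgraph of $G_\lambda$. In each block, choose a spanning tree, then one point, then the other points along the tree. This shows that $|\A|\le n^{2|\pi|}D^C$. The set $\A$ is determined by the $S_j$ and $G_\lambda$. It therefore belongs to a list of at most $\exp(C_1D/\theta_\lambda)$ candidates that does not depend on the tables, for some constant $C_1$.

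\emph{Step 3: a property of random tables.} We use the disjoint-occurrence argument of \citet{et}. Let $J=\lceil2C_1D/\theta_\lambda\rceil$. Call a sequence of $J$ tuples \emph{separated} if no two of them share the pair $(W_i,W_j)$ for any $i,j$ in different blocks. For such a sequence, the equations that meet at least two blocks involve distinct table entries. They all hold with probability $p_\pi^J$. By Markov's inequality and a union bound, with probability at least $1-e^{-J/2}$, every candidate $\A$ contains at most $(e|\A|p_\pi)^J$ separated sequences of solutions. We assume this for all $\lambda$ and $\pi$.

\emph{Step 4: bounding the joint entropy.} Let $E$ be the set of $x\in\prod_jS_j$ with
\[
\Pi_\lambda(x)=\Pi_{\lambda+1}(x)=\pi\qquad\text{and}\qquad0<R'(x)\le(6\ell|\A|p_\pi)^{-1}.
\]
It is a set of solutions contained in $\A$. Suppose that $R'(E)\ge1/\ell$, and build a separated sequence in $E$ one tuple at a time. Each chosen tuple rules out mass at most $k^2\theta_{\lambda+1}$, and $Jk^2\theta_{\lambda+1}\le C/D^2\le1/(2\ell)$. So at least $3|\A|p_\pi$ choices remain at every step, which contradicts Step~3. Hence $R'(E)<1/\ell$.

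Taking the union over $\lambda$ and $\pi$, we find that outside a set of mass at most $C/\ell$,
\[
-\ln R'(x)\le\max_\pi\ln(n^{2|\pi|}p_\pi)+C\ln D .
\]
The right side is positive, as the single block shows. The exceptional set has at most $(2n^2)^k$ support points, so it contributes at most $C$ to $H(R')$. Since $\TC(R')=\sum_jH(R'_j)-H(R')$, this and \eqref{eq:marg} prove \eqref{eq:goal}. \qed

\subsection{Proofs of Theorems~\ref{thm:dim} and~\ref{thm:three}}

Both proofs use the following source. Let $z$ be uniform on a finite set $\mathcal Z$. Let $\varphi_1(z)=z$, and for $j\ge2$ let $\varphi_j(z)$ be uniform on $L_j\le n^2$ values. View $j$ is $(\varphi_j(z),W_j,Y_j)$, and we call $\varphi_j(z)$ its label. Independently of $z$, the keys $W_j\in[N]$ and symbols $Y_j\in\Z_q$ are uniform subject to $\sum_jY_j=f(W_1,\dots,W_k)$. We again write $Q_f$ for this source. We assume $|\mathcal Z|,q\le n^C$ and $N\ge n^2$, and set
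\[
D=\ln N,\qquad\Lambda=\prod_{j\ge2}L_j,\qquad T=\TC(Q_f)=\ln(q\Lambda).
\]
A tuple of views is \emph{consistent} if its labels come from a single $z$. Given $n$ independent observations, consider the index tuples $(i_1,\dots,i_k)$, not all equal, for which taking view $j$ from observation $i_j$ gives a consistent tuple. Let $K\ge1$ be an upper bound on their expected number.

\begin{proposition}\label{prop:label}
Let $\beta=2(k-1)\ell-\ln D$. With probability $1-o(1)$ over a uniform table $f$,
\[
\min\{T,\beta\}-C\ln\ell\ \le\ \Cert_n(Q_f)\ \le\ \max\{\ln(\Lambda K),\beta\}+C\ln\ell .
\]
\end{proposition}

We use Chernoff's bound in this form: a sum $S$ of independent variables in $[0,B]$ satisfies
\begin{equation}\label{eq:chernoff}
\p\{S>2\E S+By\}\le e^{-y}.
\end{equation}

\begin{proof}[Proof of the lower bound]
Let $M=\lfloor n^2/(2\ell^3)\rfloor$. Consider one list of $M$ points in each view, and let $\sigma$ be the largest multiplicity of a key within a list. Each table entry governs at most $\sigma^k$ points of the resulting grid. There are at most $e^{CMD}$ choices of lists. By \eqref{eq:chernoff} and a union bound, with probability $1-o(1)$ all such grids satisfy
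\begin{equation}\label{eq:grid}
\#\{\text{points in the support of }Q_f\}\le\tfrac2q\,\#\{\text{consistent points}\}+C\sigma^kMD .
\end{equation}

Apply Lemma~\ref{lem:support} to the keys, with $K_\psi=n^2$, and to the labels of views $j\ge2$, with $K_\psi=L_j$. Let $R$ be admissible and $\mu=\bigotimes_jR_j$. Draw list $j$ i.i.d.\ from $R_j$, independently across views. Key values have probability at most $1/M$. So $\p\{\sigma\ge y\}\le kM/y!$ for integers $y\ge1$, and $\E\sigma^k\le C\ell^k$. Under $\mu$, a tuple is consistent with probability at most $(2\ell^3)^{k-1}/\Lambda$. Taking expectations in \eqref{eq:grid} and dividing by $M^k$ gives
\[
\mu(\Sigma)\le\ell^C(e^{-T}+e^{-\beta}).
\]
Since $R(\Sigma)=1$, we have $\TC(R)\ge-\ln\mu(\Sigma)$, and Lemma~\ref{lem:support} applies.
\end{proof}

\begin{proof}[Proof of the upper bound]
Let $M=\lceil n^2\ell\rceil$ and
\[
\Delta=\Big\lfloor\min\Big\{\frac{M^{k-1}}{\Lambda K\ell},\ \frac D{\ell^3}\Big\}\Big\rfloor .
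\]
If $\Delta=0$, the claim follows from the bound $\Cert_n\le2(k-1)\ell+C$ of Theorem~\ref{thm:main}. So assume $\Delta\ge1$, which implies $N\ge e^{\ell^3}$.

\emph{Step 1: a sparse hypergraph.} Let $V_1$ consist of $M$ vertices, called roots, with independent uniform labels. For $j\ge2$, let $V_j$ contain $\lceil M/L_j\rceil$ vertices of each label, so that $M\le|V_j|\le2M$. Each root belongs to $\Omega\ge M^{k-1}/\Lambda$ consistent tuples. It draws $\Delta$ of them independently and uniformly, and we call these edges. Note that $K\Delta/\Omega\le1/\ell$. Let $R_0$ be the law of a uniform choice among the $M\Delta$ draws, and sample $n$ edges from $R_0$. The following hold with probability $1-o(1)$.
\begin{itemize}
\item[(a)] \emph{All degrees are at most $4\ell\Delta$.} Roots have degree at most $\Delta$. Any other degree is at most a sum over roots of independent variables in $[0,\Delta]$, with total mean at most $\Delta$. Apply \eqref{eq:chernoff} with $y=3\ell$.
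\item[(b)] \emph{$\TC(R_0)\le T_0:=k\ln(2M)-\ln(M\Delta/\ell)$.} The collision probability of $R_0$ has mean at most $(1/\Delta+1/\Omega)/M\le2/(M\Delta)$. By Markov's inequality, $H(R_0)\ge\ln(M\Delta/\ell)$ with probability $1-o(1)$.
\item[(c)] \emph{The sampled edges are vertex-disjoint.} Their roots are distinct with probability at least $1-1/\ell$. Given this, the sampled edges are i.i.d., with uniform labels $z$, and their vertices in each $V_j$ with $j\ge2$ are uniform.
\item[(d)] \emph{No other edge lies within the sampled vertices.} Such an edge would be a consistent recombination of the sample. Given distinct roots, each recombination is among the other draws of its root with probability at most $\Delta/\Omega$. The expected number is thus at most $K\Delta/\Omega\le1/\ell$.
\end{itemize}
By the choice of $\Delta$, we have $T_0\le\max\{\ln(\Lambda K),\beta\}+C\ln\ell$.

\emph{Step 2: planting.} Assign keys to the vertices by independent uniform injections $V_j\to[N]$, and give them independent uniform symbols. For each edge, set the entry of $f$ at its keys equal to the sum of its symbols. Fill the other entries uniformly. This turns $R_0$ into a source $R$ with the same total correlation. Given $(R,f)$, the sampled edges become an i.i.d.\ sample of $R$. Let $\p_1$ be the joint law of $f$ and this sample. Let $\p_0$ be the joint law of a uniform table and an i.i.d.\ sample of $Q_f$. We show that their total variation distance is $o(1)$.

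Up to an error of $kn^2/N=o(1)$, the law $\p_0$ has the following description. The $n$ labels $z$ and all symbols are independent and uniform. The keys are uniform and distinct within each view. The table is uniform subject to the $n$ equations of the sample.

Under $\p_1$, the labels are within $o(1)$ of this law, by the argument in (c). Condition on a hypergraph and sampled edges satisfying (a), (c) and (d). The keys and symbols of the sample then have the law just described, and we condition on them too. Let $\omega$ denote the keys and symbols of the unsampled vertices, and let $F$ be the number of distinct unsampled edges. With respect to the uniform law subject to the sample equations, the table has density
\[
\mathcal L(f)=\E_\omega\big[q^F\,\mathbf 1\{f\text{ satisfies the equations of these $F$ edges under }\omega\}\big].
\]
Its second moment is at most $\E q^{O}$, where $O$ is the number of table entries prescribed under both of two independent copies $\omega,\omega'$.

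Let $v$ count the pairs $(j,w)$ such that $w$ is the key of an unsampled vertex of $V_j$ in both copies. By (d), every common entry involves such a key. By (a), $O\le4\ell\Delta v$. Now $v$ is a sum of $k$ independent hypergeometric variables. Their exponential moments are at most those of the corresponding binomials \citep[Theorem~4]{hoeffding63}. Since $q^{4\ell\Delta}\le N^{C/\ell}\le\sqrt N$, we obtain
\[
\E\mathcal L^2\le\Big(1+\frac{2M\sqrt N}{N-n}\Big)^{2kM}=1+o(1).
\]
Therefore $\E|\mathcal L-1|=o(1)$, which proves the total variation bound.

\emph{Step 3: conclusion.} Let $\mathcal B$ be the set of tables with $\Cert_n(Q_f)>T_0$. For each $f\in\mathcal B$, choose a certificate $\widehat T_f$ that exceeds $T_0$ with probability at least $1-\delta$ under $Q_f$. The event $\{f\in\mathcal B,\ \widehat T_f>T_0\}$ has $\p_0$-probability at least $(1-\delta)\p_0(\mathcal B)$. By (b) and the validity of $\widehat T_f$ under $R$, it has $\p_1$-probability at most $\delta\,\p_1(\mathcal B)+o(1)$. Step~2 now gives $(1-2\delta)\p_0(\mathcal B)=o(1)$.
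\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dim}]
Take $|\mathcal Z|=1$, so that $\Lambda=1$, and take $K=n^k$. Every partition other than the single block has $\iota_\pi=T$, so $\Phi_-=\min\{T,k\ell\}$. Theorem~\ref{thm:main} and Proposition~\ref{prop:label} give the lower bound $\min\{T,\max(k\ell,\beta)\}-C\ln\ell$. Proposition~\ref{prop:label} and the inequality $\Cert_n\le T$ give the matching upper bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:three}]
Consider any sequence with the given profile. By (F2), the integrand of $\Phi_+/\ell$ converges in probability to $\min(t,t-a+2,4)$, and it is at most $4$. Theorem~\ref{thm:main} thus gives
\[
\limsup\,\Cert_n/\ell\le\min(t,\,t-a+2,\,4).
\]
Theorem~\ref{thm:cert}, with the clipped density ratios and the score $s^*\ge0$, gives by Fatou's lemma
\[
\liminf\,\Cert_n/\ell\ge\max\big\{\min(t,t-a+2,3),\ \min(a,2)+\min(t-a,2)\big\}.
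\]
For $a\ge2$, both bounds equal $\min(t-a+2,4)$. For $a<2$, they are the endpoints of the stated interval.

It remains to realize these values. Let $z=(z_0,z_2,z_3)$, with coordinates taking $\lceil n^c\rceil$, $\lceil n^{a-c}\rceil$ and $\lceil n^{b-c}\rceil$ values. Let $\varphi_2(z)=(z_0,z_2)$, $\varphi_3(z)=(z_0,z_3)$ and $q=\lceil n^{t-a-b}\rceil$. For any tables, this source has profile $(a,b,c,t)$. This completes the case $a\ge2$.

For $a<2$, we have $L_3\le L_2\le n^2$. Three distinct indices give a consistent tuple with probability $1/(L_2L_3)$. Exactly two distinct indices do so with probability at most $1/L_3$. We may therefore take
\[
K=\frac{n^3}{L_2L_3}+\frac{3n^2}{L_3},\qquad\text{so that}\qquad\ln(\Lambda K)=\max(3,2+a)\,\ell+O(1).
\]
Fix $\gamma\in[0,1]$, let $N=\lceil n^2\exp(n^\gamma)\rceil$, and choose tables for which Proposition~\ref{prop:label} holds. Together with the two bounds above, it gives
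\[
\Cert_n(Q_f)/\ell\ \longrightarrow\ \min\{t,\ \max(3,\,2+a,\,4-\gamma)\}.
\]
As $\gamma$ ranges over $[0,1]$, this limit takes every value in the interval.
\end{proof}

\end{document}
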